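# Stable Matching with Contingent Priorities at Exact Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the contingent priorities of Rios, Bobbio, Carvalho and Torrico, a student gains priority at the school to which a sibling is assigned, and a stable matching may not exist. We prove two existence theorems that leave every capacity unchanged. Both apply to families whose preferences contain no *odd ring*, which includes all families with at most two applicants. Let $m$ be the number of classes (school–level pairs) with more applicants than seats. First, every market with such families has a stable matching in which at most $m$ families are denied their sibling priority, and $m-1$ denials can be necessary. Second, under absolute priorities with one priority group, independent lotteries across schools, bounded family size and a thickness condition on demand, with high probability no denial is needed. Only the lottery is random, and a constant share of students may have siblings. The condition involves $O(\log m)$ suitable families per class, and this order is necessary. Odd rings defeat both conclusions.

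## 1. Introduction

School districts want to keep together siblings who apply in the same year. Rios et al. (2024) formalize this goal through *contingent priorities*, under which a student who earns a seat at a school gives their siblings priority there. In simulations with Chilean data, the strongest version, *absolute* priority, places substantially more siblings together than the mechanism in use.

The obstacle is existence. When absolute priorities are *hard*, meaning that every claim must be honored, a stable matching existed in only 23 to 37 of their 100 lottery draws, depending on the tie-breaking rule. Deciding existence is NP-complete. Their remedy is to make priorities *soft*, so that the clearinghouse may disregard some claims. However, their existence proof disregards every claim, and the hybrid they recommend relies on a parameter tuned by simulation.

This leaves two questions. How many families must lose their priority for a stable matching to exist? When is it possible to honor all of them?

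### 1.1. Contributions

Call a class *contested* if it has more applicants than seats, and let $m$ be the number of contested classes.

*Every market.* Under absolute or partial priorities, with any priority groups and tie-breakers, it suffices to deny priority to at most $m$ of the families without odd rings (Theorem 1). The bound does not depend on the number of students, and it is tight up to one family (Proposition 1). Families with odd rings can force arbitrarily many denials even when $m=3$ (Proposition 2).

*Hard priorities.* Consider absolute priorities, one priority group, and families of bounded size without odd rings. Suppose lotteries are independent across schools, at either the individual or the family level. If the market is *thick*, a hard stable matching exists with high probability (Theorem 2). Roughly, thickness asks that siblings cannot fill a contested class on their own, and that each contested class is a fallback for some sibling pairs who rank a popular school first. Logarithmically many such pairs suffice, and fewer may not (Proposition 3).

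*Two versus three children.* In large i.i.d. markets with a fixed set of schools and two conditions on capacities, the probability of existence under absolute priorities tends to one with diverse two-child families. It tends to zero once diverse three-child families are present (Corollary 1).

### 1.2. Organization

Section 2 reviews related work and Section 3 sets out the model. Sections 4 and 5 state the results, and Section 6 concludes. All proofs are in the appendices.

## 2. Literature

*Matching with families.* Dur et al. (2022) require siblings to be placed together and replace stability with another solution concept. Correa et al. (2022) process levels in sequence, so that priority flows only from older to younger siblings. Aziz et al. (2026) keep capacities fixed in a daycare model with joint preferences and weaken either fairness or non-wastefulness. We work with the stability notion of Rios et al. (2024) and bound the number of families for whom it is relaxed.

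*Near-feasible matchings.* With couples, Nguyen and Vohra (2018) restore stability by changing each capacity by at most two. Wu et al. (2026) reduce this to one, and Csáji (2026) shows that finding such a matching is PPAD-hard. Our theorems change no capacity. One intermediate step, Lemma 5, belongs to this tradition and uses standard tools: cutoffs (Azevedo and Leshno 2016), a fixed point followed by rounding (Budish 2011), and the argument of Beck and Fiala (1981).

*Large markets.* Kojima et al. (2013) and Ashlagi et al. (2014) prove existence with high probability when preferences are random and couples form a vanishing share of the market. The latter also show that existence can fail with constant probability when the share is constant. Che et al. (2019) obtain stability under complementarities in a continuum, and approximate stability in large finite markets. Theorem 2 gives exact stability in a finite market with fixed preferences.

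*Other borrowed ideas.* The count of one exception per class is in the spirit of the Shapley–Folkman lemma (Starr 1969). Reserving small structures to remove a final error is the absorbing method of Rödl et al. (2006). The term "odd ring" comes from a related condition for roommate problems (Chung 2000).

## 3. Model

We restate the model of Rios et al. (2024).

*Students and classes.* Students are partitioned into families, and student $s$ belongs to a level $\ell(s)$. A *class* is a pair $j=(c,\ell)$ such that school $c$ offers $q_j\ge1$ seats at level $\ell$.

*Preferences.* Each student $s$ has a strict list $\succ_s$ of schools that offer $\ell(s)$, all preferred to being unassigned ($\emptyset$). The *applicants* of $j=(c,\ell)$ are the students of level $\ell$ who list $c$, and $N_j$ is their number. Class $j$ is *contested* if $N_j>q_j$. There are $m$ contested classes.

*Priorities.* At school $c$, student $s$ has a group $g(s,c)\in\{1,\dots,G\}$ and a tie-breaker $p_{s,c}$. Smaller values are better, and tie-breakers at a school are distinct.

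*Matching.* A matching $\mu$ gives each student a listed school or $\emptyset$, within capacities. It is *non-wasteful* if no student prefers a school with a vacancy at their level to their own assignment.

### 3.1. Contingent Priorities

We encode priorities by *keys*, compared lexicographically with smaller keys better. An applicant $s$ to school $c$ has an *own key*, and a *boosted key* through each sibling $s'$ who also lists $c$. If $g(s,c)<G$, all of these equal $(g(s,c),p_{s,c},p_{s,c})$. Otherwise they are:

| Priority | Own key | Boosted key through $s'$ |
|---|---|---|
| Absolute | $(G+1,\ p_{s,c},\ p_{s,c})$ | $(G,\ p_{s,c},\ p_{s,c})$ |
| Partial | $(G,\ p_{s,c},\ p_{s,c})$ | $(G,\ \min\{p_{s,c},p_{s',c}\},\ p_{s,c})$ |

Own keys represent the initial priority order.

A student $s$ assigned to class $j$ of school $c$ is *entitled* if at most $q_j-1$ applicants of $j$ have a better own key and weakly prefer $c$ to their assignment. An entitled student is a *provider* if some sibling weakly prefers $c$ to that sibling's assignment. A family's *effective provider* at $c$ is its provider there with the best tie-breaker.

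The *contingent key* of $s$ at $c$ is determined as follows.

- If a sibling of $s$ is the effective provider at $c$, it is the boosted key through that sibling.
- If priorities are absolute, $s$ is the effective provider, and a sibling is also assigned to $c$, it is the boosted key.
- Otherwise it is the own key.

These keys induce the contingent orders in Definitions 2–4 of Rios et al. (2024). A contingent key is never worse than the own key, and the two agree when no sibling is assigned to $c$.

Student $s$ has *contingent justified envy* if $s$ prefers some school $c$ to $\mu(s)$ and has a better contingent key than a student assigned to $(c,\ell(s))$. A matching is *contingent stable* (with hard priorities) if it is non-wasteful and has no such envy.

### 3.2. Exceptions

**Definition 1 (Soft Stability).** A non-wasteful matching is *softly stable* if, whenever $s$ prefers $c$ to $\mu(s)$, every student assigned to $(c,\ell(s))$ has a contingent key better than the own key of $s$. A family is an *exception* if one of its members has contingent justified envy.

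An exception is therefore denied only the boost, and keeps its initial priority. A matching is contingent stable exactly when it is softly stable with no exceptions.

**Remark 1.** The soft priorities of Rios et al. (2024) let the clearinghouse ignore chosen effective providers. A matching that is stable in their sense is softly stable, and each exception has an ignored provider. Our lower bounds thus apply to their notion.

With at most two children per family the converse also holds. Ignore each provider whose sibling has contingent justified envy at the provider's school. That provider is alone there, so only the sibling's key changes, and the envy disappears. For larger families, Definition 1 is more permissive, since it may honor one child's claim and deny another's at the same school.

## 4. Existence in Every Market

### 4.1. One Exception per Class

**Definition 2 (Odd Ring).** An *odd ring* consists of distinct siblings $s_1,\dots,s_r$ and distinct schools $c_1,\dots,c_r$, with $r\ge3$ odd, such that $c_{i+1}\succ_{s_i}c_i\succ_{s_i}\emptyset$ for all $i$ modulo $r$. A family with no odd ring is *ring-free*.

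Families with at most two children are ring-free. So are families of any size whose lists agree with one common ranking of schools.

**Theorem 1.** *Under absolute or partial priorities, with any groups and tie-breakers, every market has a softly stable matching in which at most $m$ ring-free families are exceptions.*

*In particular, if families have at most two children, some matching is stable under the soft priorities of Rios et al. (2024) with providers ignored in at most $m$ families.*

The proof also locates the exceptions. Each contested class receives a cutoff, and every ring-free exception owns the key immediately above or below the cutoff of a different full class.

Rounding a fractional equilibrium student by student would preserve capacities, but it could seat a child through a sibling who is sent elsewhere. We avoid this by withdrawing a family's boost gradually as one of its keys approaches a cutoff. By the time a provider's seat becomes uncertain, no sibling depends on it. Students can then be rounded separately, which is a network flow problem.

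### 4.2. Tightness

**Proposition 1.** *For every $m\ge2$ and either type of priority, there is a market with $m$ contested classes, individual tie-breakers and at most two children per family in which every softly stable matching has at least $m-1$ exceptions.*

**Proposition 2.** *For every $N$ and either type of priority, there is a market with three contested classes, individual tie-breakers and $N$ three-child families, all of which are exceptions in every softly stable matching.*

## 5. Existence with Hard Priorities

In this section priorities are absolute and $G=1$. Preferences and capacities are fixed, and tie-breakers are drawn by one of two rules.

- **MTB:** the values $p_{s,c}$ are independent and uniform on $[0,1]$.
- **MTB-F** (the Chilean rule): one independent uniform value is drawn for each family and school, and arbitrarily small perturbations order the siblings.

### 5.1. Thick Markets

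Fix $\delta\in(0,1)$ and an integer $R\ge1$. A *pair at $c$* is a two-child family in which both children rank $c$ first. A class $j$ of school $c$ is *popular* if:

- at least $q_j+\delta N_j$ of its applicants rank $c$ first; and
- at least $\delta N_j$ pairs at $c$ have a child among its applicants. Under MTB-F, we count only pairs whose other child applies to an uncontested class of $c$.

A student has a *safe fallback* if their list has length one, or if their class at their second choice is uncontested.

**Definition 3 (Thickness).** A market is *$(\delta,R)$-thick* if the following hold for every contested class $j=(d,\ell)$.

**(T1)** At most $q_j-\delta N_j$ applicants of $j$ have a sibling who also lists $d$.

**(T2)** There are popular classes $(c,\ell)$ and $(c,\ell')$, possibly equal, at a school $c\ne d$, and two sets $A_j,B_j$ of $R$ pairs at $c$ each. Every such pair $\{u,v\}$ has $\ell(u)=\ell$ and $\ell(v)=\ell'$, and $v$ has a safe fallback. In $A_j$, child $u$ has a safe fallback. In $B_j$, child $u$ ranks $d$ second.

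The $2m$ sets in (T2) must be pairwise disjoint.

**Theorem 2.** *For every $\delta$ and $k$ there are constants $C,\beta>0$ with the following property. Consider a $(\delta,R)$-thick market with one priority group whose families are ring-free and have at most $k$ children. Under MTB or MTB-F, a contingent stable matching with hard absolute priorities exists with probability at least*
$$1-C\,m\,e^{-\beta R}.$$

Thus $R=O(\log m)$ suffices however large the classes are. The families in (T2) may be a vanishing share of the market, while a constant share of students have siblings.

The proof uses a feature of absolute priorities. Boosted siblings displace some applicants whose lottery would otherwise have earned a seat. Take a pair with one such displaced child and another child who is also rejected. Keeping both out is consistent with stability, because neither then provides priority. Admitting both is also consistent, because the first is entitled and both are then boosted. Each such pair is a switch that can be set either way without moving a cutoff. Admitting a pair from $B_j$ in place of one from $A_j$ frees exactly one seat in $j$ and changes the enrollment of no other contested class. These unit adjustments turn approximate market clearing into exact clearing.

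The logarithmic order cannot be reduced.

**Proposition 3.** *There is a constant $C'>0$ such that, for all integers $R,L\ge1$, some $(1/100,R)$-thick market with $m=8L$ and at most two children per family has a contingent stable matching under MTB with probability at most $(1-e^{-C'R})^L$. This tends to zero as $m\to\infty$ if $R\le(\log m)/(2C')$.*

### 5.2. Two vs. Three Children

Fix the schools, the levels and a bound on family size. A family's *type* specifies the level and list of each child. Draw $n$ families independently from a fixed distribution over types. Every school offers every level, with $q_j=\lfloor\gamma_jn\rfloor$ and $\gamma_j>0$. Assume that:

1. in every class $j$, the expected number of applicants who have a sibling is less than $\gamma_jn$; and
2. there are three schools such that, in each of their classes $j$, the expected number of applicants who rank the school first exceeds $\gamma_jn$.

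**Corollary 1.** *Consider this model with absolute priorities, one group and MTB.*

*(a) If all two-child types have positive probability and every type in the support is ring-free, then a contingent stable matching exists with probability $1-e^{-\Omega(n)}$.*

*(b) If all three-child types have positive probability, then with probability $1-e^{-\Omega(n)}$ every softly stable matching has $\Omega(n)$ exceptions, so none is contingent stable.*

## 6. Conclusions

Non-existence under contingent priorities has two sources. Odd rings within families can affect a constant share of the market. The remaining failures can be confined to one family at the cutoff of each contested class. In thick markets with absolute priorities, even those disappear with high probability.

The results have limits. The proofs use Brouwer's theorem and do not give a polynomial-time algorithm. The constants in Theorem 2 are large, and we do not claim that the Chilean instance is thick. We leave open whether an analogue of Theorem 2 holds under a single tie-breaking rule, or under partial priorities with individual lotteries.

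## Appendix A. Technical Lemmas

For a contested class $j$, list the distinct own and boosted keys of its applicants from best to worst, in positions $1,\dots,M_j$. Each key belongs to one student.

A *cutoff vector* $t$ has integer entries $t_j\in\{0,\dots,M_j\}$. A key *passes* if its position is at most $t_j$, and *fails* otherwise. All keys pass in uncontested classes. A class is *closed* if some key fails there.

The *home* $h_t(s)$ is the best school at which the own key of $s$ passes, or $\emptyset$ if there is none. Given an assignment $\mu$, student $s$ is *anchored* if $\mu(s)=h_t(s)\ne\emptyset$. We use two conditions on the market and two on a family.

- **(C1)** Every closed class is full.
- **(C2)** $\mu(s)\succeq_s h_t(s)$ for every student $s$.
- **(C3)** Each assigned member of the family is anchored, or has a passing boosted key through a sibling anchored at the same school.
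- **(C4)** No member prefers to their assignment a school where they have a passing boosted key through a sibling anchored there.

**Lemma 1.** *Let a matching $\mu$ and cutoffs $t$ satisfy (C1) and (C2). Then $\mu$ is non-wasteful.*

*(a) If a family satisfies (C3), the contingent key of each assigned member passes at their school.*

*(b) If it also satisfies (C4), the contingent key of each member fails at every school they prefer to their assignment.*

*Hence, if all families satisfy (C3), then $\mu$ is softly stable and no family satisfying (C4) is an exception.*

*Proof.* If $s$ prefers $c$ to $\mu(s)$, the own key of $s$ fails at $c$ by (C2). That class is closed, so it is full, and $\mu$ is non-wasteful.

Every anchored student $s$ is entitled. Indeed, an applicant of the same class with a better own key also passes. By (C2), if that applicant weakly prefers $\mu(s)$ to their assignment, they are assigned to the class. There are at most $q_j-1$ such students.

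Let a family satisfy (C3), and fix a school $c$. If no member is assigned to $c$, all its contingent keys there are own keys, and (b) holds at $c$. Otherwise some member is anchored at $c$. Let $e$ be the one with the best tie-breaker, and let $s\ne e$ be any member with $c\succeq_s\mu(s)$. Then $e$ is a provider. We claim that the contingent key of $s$ is the boosted key through $e$.

Under absolute priorities, all boosted keys of $s$ coincide. Either a sibling of $s$ is the effective provider, or $s$ is and shares the school with $e$. In both cases $s$ is boosted.

Under partial priorities, an unanchored member assigned to $c$ has a failing own key and a passing boosted key through an anchored sibling. That sibling therefore has a better tie-breaker. So $e$ has the best tie-breaker among all members at $c$ and is the effective provider. This proves the claim.

The boosted key through $e$ is the best of those through siblings anchored at $c$. It passes by (C3) if $s$ is assigned to $c$ and unanchored. It fails by (C4) if $c\succ_s\mu(s)$. An anchored member's contingent key passes because it is no worse than their own key. This proves (a) and (b). The last assertion follows because, within a class, every passing key is better than every failing key. ∎

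**Lemma 2.** *For each $t$ there is an assignment $\sigma_t$, which may exceed capacities, with the following properties.*

1. *Its restriction to a family depends only on which of that family's keys pass.*
2. *Every assignment with $\mu(s)\in\{h_t(s),\sigma_t(s)\}$ for all $s$ satisfies (C2), and satisfies (C3) for all families.*
3. *Under $\sigma_t$, every ring-free family satisfies (C4).*

*Proof.* On a family with an odd ring, set $\sigma_t=h_t$. On a ring-free family, draw an arc $s\to s'$ if $s$ prefers the school $h_t(s')$ to $h_t(s)$ and the boosted key of $s$ through $s'$ passes there.

Suppose this digraph has an odd directed cycle. The homes along it form a closed walk of odd length on schools, without loops, whose steps belong to distinct students. The walk splits into simple directed cycles, one of which is odd. That cycle is an odd ring, a contradiction.

Richardson (1953) proved that every finite digraph with no odd directed cycle has a *kernel*: a set $X$ with no arc between its members, such that every other vertex has an arc into $X$. Fix one kernel for each pattern of passing keys. For $s\in X$, set $\sigma_t(s)=h_t(s)$. For $s\notin X$, let $\sigma_t(s)$ be the school that $s$ likes best among the homes $h_t(s')$ with $s\to s'\in X$.

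Property 1 holds by construction. For property 2, members of $X$ are at home in every such assignment, and anyone away from home has moved along an arc into $X$. For property 3, members anchored under $\sigma_t$ lie in $X$. A violation of (C4) would be an arc $s\to s'\in X$ with $h_t(s')\succ_s\sigma_t(s)$. If $s\in X$, no such arc exists. If $s\notin X$, it contradicts the choice of $\sigma_t(s)$. ∎

**Lemma 3.** *Let $\Phi:\prod_j[0,M_j]\to\mathbb R^m$ be continuous, with $\Phi_j(\tau)=0$ whenever $\tau_j=0$. For any targets $\hat q_j>0$ there is a point $\tau$ such that $\Phi_j(\tau)\le\hat q_j$ for all $j$, with equality whenever $\tau_j<M_j$.*

*Proof.* By Brouwer's theorem, the projection of $\tau+\hat q-\Phi(\tau)$ onto the box has a fixed point. There, $\tau_j=0$ would force $\Phi_j(\tau)\ge\hat q_j>0$, which is impossible. An interior coordinate gives equality, and $\tau_j=M_j$ gives the inequality. ∎

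## Appendix B. Appendix to Section 4

### B.1. Proof of Theorem 1

**Step 1: a continuous demand.** Let $\tau\in\prod_j[0,M_j]$, and write $[x]=\min\{1,\max\{0,x\}\}$. For the key $\kappa$ in position $i$ of contested class $j$, put
$$\xi_\kappa=\tau_j-i+\tfrac12,\qquad \alpha_\kappa=\left[2\xi_\kappa+\tfrac12\right].$$
Thus $\alpha_\kappa$ is fractional only when $|\xi_\kappa|<1/4$. Set $\alpha_\kappa=1$ in uncontested classes. For a family $f$, put
$$\lambda_f=\min_\kappa\,\big[\,4|\xi_\kappa|-1\,\big],$$
where $\kappa$ ranges over its keys in contested classes and an empty minimum equals $1$.

Write $\alpha_{s,c}$ for the value at the own key of $s$ at $c$, and set $\alpha_{s,\emptyset}=1$. Let $\bar\tau$ be a nearest integer vector to $\tau$. For $s\in f$, and $c$ a listed school or $\emptyset$, define
$$x_{s,c}(\tau)=(1-\lambda_f)\,\alpha_{s,c}\prod_{c'\succ_s c}(1-\alpha_{s,c'})+\lambda_f\,\mathbf 1\{\sigma_{\bar\tau}(s)=c\}.$$
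For each $s$, these numbers are nonnegative and sum to one.

Where $\lambda_f>0$, all keys of $f$ in contested classes have $|\xi_\kappa|>1/4$. So the set of its keys that pass at $\bar\tau$ is locally constant there, and consists of those with $\alpha_\kappa=1$. By Lemma 2(1), $x$ is continuous.

**Step 2: clearing and rounding.** Let $\Phi_j(\tau)$ be the load of class $j$ under $x(\tau)$. It vanishes when $\tau_j=0$. Take the point $\tau$ given by Lemma 3 with targets $q_j$.

Consider the fractional matchings that are supported within the support of $x(\tau)$ and fill every contested class with $\tau_j<M_j$. They form a bipartite flow polytope with integer data, which contains $x(\tau)$. It therefore contains an integral matching $\mu$.

**Step 3: integer cutoffs.** In each class, $\alpha$ is nonincreasing along the list of keys, and at most one value is fractional. Define $t$ by passing the keys with $\alpha_\kappa=1$ and failing those with $\alpha_\kappa=0$. Pass a fractional key exactly when it is the own key of a student whom $\mu$ assigns to that class. A closed class has $\tau_j<M_j$, so (C1) holds.

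Suppose $\lambda_f=0$ and $s\in f$. Then $\alpha_{s,\mu(s)}>0$, and $\alpha_{s,c}<1$ for every $c\succ_s\mu(s)$. By the choice of $t$, we get $\mu(s)=h_t(s)$.

Suppose $\lambda_f>0$. Then the same keys of $f$ pass at $t$ and at $\bar\tau$, so $\mu(s)\in\{h_t(s),\sigma_t(s)\}$ for all $s\in f$. If $\lambda_f=1$, then $\mu$ agrees with $\sigma_t$ on $f$.

By Lemmas 1 and 2, $\mu$ is softly stable, and every ring-free exception has $\lambda_f<1$.

**Step 4: counting.** If $\lambda_f<1$, then $f$ owns the key in some position $i$ of a contested class $j$ with $i-1<\tau_j<i$. That class is full, $t_j\in\{i-1,i\}$, and the class has only one such position. Hence at most $m$ families have $\lambda_f<1$. Remark 1 gives the statement for two-child families. ∎

### B.2. Proof of Proposition 1

There is one level. Schools $c_1,\dots,c_{m-1}$ have one seat each. School $e$ has $2m$ seats, and $2m$ students without siblings list only $e$. For each $i<m$ there is a family $\{a_i,b_i\}$ with lists
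$$a_i:\ c_i\succ e,\qquad b_i:\ e\succ c_i.$$
There is one group. Tie-breakers at $c_i$ put $b_i$ before $a_i$. At $e$ they put all the $a_i$ first, then the single students, then all the $b_i$.

Fix a softly stable matching. Whenever $e$ is full it contains a single student, so $a_i$ is assigned.

Suppose $a_i$ is at $c_i$. If $b_i$ were at $e$, then $b_i$ would have only an own key there, and some single student with a better key would be left out. So $b_i$ is unassigned. But the own key of $b_i$ beats the key of $a_i$ at $c_i$, a contradiction.

Hence $a_i$ is at $e$, and non-wastefulness puts $b_i$ at $c_i$. Now $a_i$ is a provider, and $b_i$ has contingent justified envy toward a single student at $e$. All $m-1$ families are exceptions. ∎

### B.3. Proof of Proposition 2

**Lemma 4.** *Let $G=1$, let $c_1,c_2,c_3$ be distinct, and let a family $\{s_1,s_2,s_3\}$ have lists $s_i:c_{i+1}\succ c_i$, with indices modulo 3. Suppose that for each $i$:*

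*(a) in each class $j$ of $c_i$ to which $s_i$ or $s_{i-1}$ applies, at most $q_j$ applicants have a sibling or a tie-breaker better than $p_{s_i,c_i}$;*

*(b) in the class $j$ of $c_i$ to which $s_{i-1}$ applies, at least $q_j$ applicants rank $c_i$ first and have a better tie-breaker than $s_{i-1}$.*

*Then, under either type of priority, the family is an exception in every softly stable matching.*

*Proof.* Suppose it is not an exception. Call an applicant to $c_i$ *weak* if they have no sibling and a worse tie-breaker than $s_i$. By (a), if $s_i$ or $s_{i-1}$ is left out of their class at $c_i$ and that class is full, it contains a weak applicant. Soft stability then implies that $s_i$ is assigned to $c_i$ or $c_{i+1}$.

If $s_i$ is at $c_i$, then $s_i$ is a provider by (a). The boosted key of $s_{i-1}$ through $s_i$ beats every weak applicant, so $s_{i-1}$ must be at $c_i$.

If $s_i$ is not at $c_i$, then $s_{i-1}$ has only an own key there. By (b) and soft stability, $s_{i-1}$ is not at $c_i$.

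So $s_{i-1}$ receives their first choice exactly when $s_i$ does not. This is impossible around a cycle of length three. ∎

For Proposition 2, take $N$ copies of this family, with its three children at different levels. Give $N$ seats to each of the six classes they apply to. To the class of $s_{i-1}$ at $c_i$, add $N$ single students who list only $c_i$. At $c_i$, order the copies of $s_i$ first, the single students next, and the copies of $s_{i-1}$ last. Exactly three classes are contested, and Lemma 4 applies to every copy. ∎

## Appendix C. Appendix to Section 5

### C.1. Approximate Clearing

Let $D_j(t)$ be the number of students that $\sigma_t$ places in class $j$.

**Lemma 5.** *Suppose families have at most $k$ children. For any targets $\hat q_j>0$ there is a cutoff vector $t$ such that $D_j(t)\le\hat q_j+2k$ for every contested class, and $D_j(t)\ge\hat q_j-2k$ for every closed class.*

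*Proof.* For real $\tau$, round each coordinate independently to an adjacent integer $T_j$ with mean $\tau_j$. Apply Lemma 3 to $\Phi(\tau)=\mathbb E\,D(T)$, and fix the resulting $\tau$.

Each noninteger coordinate leaves exactly one key undecided, so it affects only the family owning that key. A *scenario* $o$ of family $f$ is a rounding of the coordinates whose undecided key belongs to $f$. Let $z_{f,o}$ be its probability, and let $v_{f,o}\ge0$ be the family's load vector on contested classes. Then
$$\|v_{f,o}\|_1\le k,\qquad \Phi(\tau)=\sum_{f,o}z_{f,o}\,v_{f,o}.$$
Any choice of one scenario per family defines a cutoff vector.

Call a variable $z_{f,o}$ *floating* if it lies in $(0,1)$. Call class $j$ *heavy* if the sum of $v_{f,o}(j)$ over floating variables exceeds $2k$. If there are $F>0$ floating variables, at most $F/2$ families have any, and fewer than $F/2$ classes are heavy. We can therefore move the floating variables in a nonzero direction that preserves each family's total and each heavy class's load. Move until one reaches $0$ or $1$, and repeat.

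This ends with one scenario per family. A class's load is constant while it is heavy, and changes by at most $2k$ afterward. A class that is closed at the resulting $t$ has $\tau_j<M_j$, so its initial load was $\hat q_j$. ∎

### C.2. Proof of Theorem 2

If $m=0$, everyone receives their first choice. Otherwise set
$$K=2k,\qquad \eta=\frac1{\lceil384/\delta^3\rceil},\qquad \rho=\frac{\eta^2\delta}{4}.$$
By enlarging $C$, we may assume $R\ge4K/\rho$, and hence $R\ge8K/\delta$. By (T2), $N_j\ge R$ for every contested class. Divide $[0,1)$ into half-open *cells* of length $\eta$.

**Step 1: a typical lottery.** Consider the following three events. Under MTB-F, take the perturbations small enough not to affect them.

**(E1)** In every contested class $j$, every cell contains the tie-breakers of at most $2\eta N_j$ applicants.

Families contribute independently, each at most $k$ applicants. By Hoeffding's inequality, a given class and cell violate (E1) with probability at most $e^{-2\eta^2N_j/k}$.

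**(E2)** Every popular class $j$, at a school $c$, has at least $\delta^3N_j/64$ *late* applicants. An applicant is late if they belong to a pair at $c$, their tie-breaker at $c$ exceeds $1-\delta/8$, and their sibling either applies to an uncontested class of $c$ or has a tie-breaker below $\delta/4$ there.

Under either rule, each of the at least $\delta N_j$ pairs in the definition of popularity independently supplies a late applicant with probability at least $\delta^2/32$. By Chernoff's bound, a given class violates (E2) with probability at most $e^{-\delta^3N_j/256}$.

**(E3)** For every contested class $j$, with $c$ and $d$ as in (T2), and every cell $I$, each of $A_j$ and $B_j$ contains at least $2K$ pairs with
$$p_{u,c}\in I,\qquad p_{v,c}\in I,\qquad p_{u,d}<\delta/4.$$

Since $c\ne d$, each pair qualifies independently with probability at least $\rho$. A given set and cell violate (E3) with probability at most $e^{-\rho R/8}$.

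By a union bound, all three events hold with probability at least $1-Cme^{-\beta R}$, where $C$ and $\beta$ depend only on $\delta$ and $k$. Fix such a lottery. The rest of the proof is deterministic.

**Step 2: reserving room.** For contested classes $i$ and $j$, let $w_j(i)\in\{0,1,2\}$ be the number of seats in $i$ that a pair from $A_j\cup B_j$ occupies when placed at its first choice. Put
$$b_i=2K\sum_jw_j(i)-K,\qquad \hat q_i=q_i-b_i.$$
The sets in (T2) are disjoint, so $2R\sum_jw_j(i)\le N_i$. Together with $N_i\ge R$, this gives
$$|b_i|+K\le\frac{2KN_i}{R}\le\frac{\delta N_i}{4}.$$
Since $q_i\ge\delta N_i$ by (T1), the targets $\hat q_i$ are positive. Take $t$ from Lemma 5. Then
$$D_i(t)\le q_i+\frac{\delta N_i}{4}\ \text{ for contested } i,\qquad D_i(t)\ge q_i-\frac{\delta N_i}{4}\ \text{ for closed } i.\tag{1}$$

**Step 3: locating the cutoffs.** Let $a_i$ be the smallest tie-breaker of an applicant of $i$ whose own key fails, or $1$ if there is none. An own key passes exactly when its tie-breaker is below $a_i$. By (E1), an interval of length $\delta/4$ contains the tie-breakers of at most
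$$(\delta/2+4\eta)N_i<3\delta N_i/4\tag{2}$$
applicants of a contested class $i$.

If $i$ is closed, (1) and (T1) show that at least $3\delta N_i/4$ students placed there have no sibling listing the school. Their own keys pass, so $a_i>\delta/4$ by (2). Boosted keys precede all own keys when priorities are absolute and $G=1$. Therefore:
$$\text{in every class } i,\quad a_i>\delta/4\ \text{ and all boosted keys pass.}\tag{3}$$

If $i$ is popular, (1) shows that at least $3\delta N_i/4$ applicants who rank the school first are not placed there. Their own keys fail, so (2) gives
$$a_i<1-\delta/4\quad\text{for every popular class } i.\tag{4}$$

By (3), the sibling of a late applicant has their common first choice as home, and is anchored there. By (3) and (C4), $\sigma_t$ also gives every late applicant their first choice.

**Step 4: absorbing the error.** For each contested class $j$, put
$$r_j=\max\{D_j(t)-\hat q_j,\,-K\}.$$
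This is an integer in $[-K,K]$, and $r_j=D_j(t)-\hat q_j$ if $j$ is closed.

With the notation of (T2), let $a=\max\{a_{(c,\ell)},a_{(c,\ell')}\}$. By (4), there is a cell $I\subseteq[a,a+2\eta]$. Among the pairs that (E3) provides for this cell, select $K+r_j$ from $B_j$ and $K-r_j$ from $A_j$.

Both children of a selected pair have failing own keys at $c$. By (3) and (T2), each child's home is their second choice, or $\emptyset$ if they have none. Neither prefers the other's home, so $\sigma_t$ places both at home. Thus a selected pair from $B_j$ occupies one seat in $j$ and no other contested seat. A selected pair from $A_j$ occupies no contested seat.

Obtain $\mu$ from $\sigma_t$ by moving all selected pairs, for all $j$, to their first choice. The load of a contested class $i$ becomes
$$D_i(t)+2K\sum_jw_j(i)-(K+r_i)=q_i+\big(D_i(t)-\hat q_i-r_i\big).$$
This is at most $q_i$, with equality if $i$ is closed. Uncontested classes cannot overflow. So $\mu$ is a matching that satisfies (C1). It satisfies (C2) because nobody has moved to a worse school.

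**Step 5: selected pairs are boosted.** Fix a selected pair, with $c$ and $a$ as in Step 4. Let $s$ be a child whose class $i$ at $c$ has $a_i=a$. We count the applicants of $i$ who have a better tie-breaker than $s$ and weakly prefer $c$ to their assignment in $\mu$.

*Those assigned to $i$.* The late applicants of $i$ are still there. By (4), their tie-breakers exceed $1-\delta/8>a+2\eta\ge p_{s,c}$. So at most $q_i-1-\delta^3N_i/64$ students in $i$ precede $s$.

*Those not assigned to $i$.* By (C2) their own keys fail, so their tie-breakers lie in $[a,a+2\eta]$. This interval meets at most three cells. By (E1), there are at most $6\eta N_i\le\delta^3N_i/64$ of them.

The total is at most $q_i-1$. Hence $s$ is entitled and is a provider. Both children are at $c$, so both have boosted contingent keys, which pass by (3). Neither prefers another school.

Every unselected family is assigned as in $\sigma_t$, and so satisfies (C3) and (C4). With Lemma 1, we conclude that every assigned student's contingent key passes at their school, and every student's contingent key fails at each school they prefer. The matching is also non-wasteful. It is therefore contingent stable. ∎

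### C.3. Proof of Proposition 3

We pad the counterexample from Proposition 1 of Rios et al. (2024), which we call the *core*. It has families $\{a_1,a_2\}$ and $\{d_1,d_2\}$ and single students $x_1,y_2$, where subscripts give levels. The lists are
$$a_1:c_3\succ c_4,\quad a_2:c_4,\quad d_1:c_2\succ c_3,\quad d_2:c_1\succ c_2,\quad x_1:c_2,\quad y_2:c_4\succ c_1.$$
Each of its six classes has one seat, and the lottery order is $y_2,x_1,d_1,d_2,a_1,a_2$. A contingent stable matching would satisfy
$$\mu(a_1)=c_4\iff\mu(a_2)=c_4\iff\mu(y_2)=c_1\iff\mu(d_2)=c_2\iff\mu(d_1)=c_2\iff\mu(a_1)\ne c_4,$$
so none exists.

Let $P=64R$, and build a *block* as follows.

1. To each of the four contested core classes, add $P$ seats and $P$ single students who list only that school.
2. Add schools $e$ and $e'$. At each of the two levels, each has $P$ seats and $2P$ single students who list only that school.
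3. For each of the eight contested classes $j$, add sets $A_j,B_j$ as in (T2), with children at different levels and the shortest permitted lists. Their first choice is $e'$ if $j$ belongs to $e$, and $e$ otherwise.

Every contested class has $q_j\ge64R$, $N_j\le144R$, and at most $18R$ applicants with siblings. Each class of $e$ or $e'$ has applicants from at least $4R$ pairs at that school, and is popular for $\delta=1/100$. So the block is $(1/100,R)$-thick.

Call the lottery *bad* if, at every school, the added single students come first, the core students follow in the order above, and the added siblings come last. It suffices that $O(R)$ tie-breakers fall in prescribed eighths of $[0,1]$. A bad lottery thus has probability at least $e^{-C'R}$ for an absolute constant $C'$.

Suppose the lottery is bad and $\mu$ is contingent stable. In a padded core class, at most one applicant can be boosted, since no added pair has both children listing a core school. Hence all $P$ added single students are admitted. An added sibling can hold the remaining seat only if no core student prefers it to their assignment. Padding raises both the entitlement count and the capacity by $P$, so entitlement is unchanged. Thus $\mu$ restricts to a contingent stable matching of the core, a contradiction.

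Taking $L$ disjoint blocks, whose lotteries are independent, proves the proposition. ∎

### C.4. Proof of Corollary 1

There are finitely many types and classes. Each count used below is a sum of $n$ independent bounded variables. It is therefore within any fixed positive multiple of $n$ of its mean with probability $1-e^{-\Omega(n)}$.

(a) For a small fixed $\delta$, assumption 1 gives (T1). Assumption 2 and the support condition make every class of the three designated schools popular. For each class $(d,\ell)$, choose a designated school $c\ne d$. The types required in (T2) each occur $\Omega(n)$ times, so we can choose disjoint sets of size $R=\Omega(n)$. Theorem 2 now applies, conditional on the types.

(b) Let $c_1,c_2,c_3$ be the designated schools. Choose $\varepsilon>0$ so small that each of their classes $j$ satisfies two conditions in expectation: fewer than $\gamma_jn$ applicants have a sibling or a tie-breaker below $\varepsilon$, and more than $\gamma_jn$ rank the school first and have a tie-breaker below $1-\varepsilon$.

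With probability $1-e^{-\Omega(n)}$, these counts are respectively at most and at least $q_j$. With the same probability, $\Omega(n)$ families have the lists in Lemma 4 and satisfy $p_{s_i,c_i}<\varepsilon$ and $p_{s_i,c_{i+1}}>1-\varepsilon$ for all $i$. By Lemma 4, each of them is an exception in every softly stable matching. ∎
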